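# Subgradient Feedback on Non-convex Decision Sets: The Worst-Case Regret on Connected Planar Sets Is Θ(T/log²T)

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient and quasi-Newton algorithms attain logarithmic regret for strongly convex losses on a convex set, using one subgradient per round and no function values. We determine how much of this guarantee survives when the decision set is compact but not convex. Losses are convex, Lipschitz and fixed in advance. The algorithm may randomize, and it observes only a subgradient at the point it plays.

In the plane, sublinear regret is possible if and only if the set is connected. The minimax regret, maximized over connected subsets of the unit disc, is $\Theta(T/\log^2T)$. The lower bound uses a polygonal path that depends on $T$, and one fixed arc attains it up to a factor $(\log\log T)^4$. In three dimensions there is an arc on which regret is linear. In every dimension, regret is sublinear exactly when subgradients on the set determine the loss there up to a constant. All lower bounds hold for strongly convex losses.

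The planar upper bound rests on a sharp quantitative Morse–Sard theorem. If a function on the unit square has a 1-Lipschitz gradient, then its values at points where the gradient has norm at most $\delta$ have measure $O(1/\log^2(1/\delta))$.

# Chapter 1. Introduction

This chapter describes the question, the earlier work and our results. The standard facts that we use are collected in Appendix A.

## 1.1 Motivation

Godwin [1] gives quasi-Newton algorithms with $O(\log T)$ regret for non-smooth strongly convex losses, building on Zinkevich [2] and Hazan, Agarwal and Kale [3]. The algorithms use only subgradients, and their analysis requires a convex decision set. The application behind that dissertation, online vehicle routing, does not supply one. Section 7.4 of [1] therefore poses regret minimization for convex losses over a non-convex set, and Section 7.5 carries the subgradient scheme over as a heuristic.

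We ask how far any algorithm with this feedback can go beyond convex sets. On a convex set, integrating subgradients along segments recovers the loss up to a constant. On a set of two points, subgradients need not reveal which point is better. Connectedness is thus the natural replacement for convexity. It turns out to be exactly the right condition in the plane, although it saves only a factor $\log^2T$ in the worst case. In three dimensions it is insufficient.

## 1.2 Related Work

Non-convex decision sets are well understood under other kinds of feedback. If the whole loss is revealed, exponential weights apply [4]. If bounded loss values are revealed, a bandit algorithm on a net gives regret $\tilde O(T^{(n+1)/(n+2)})$ in $\mathbb R^n$, following Kleinberg [5]. Offline convex minimization over mixed-integer sets, with exact values and subgradients, is studied by Basu and Oertel [6] and Basu et al. [7]. Cheng et al. [8] show that integer constraints raise the sample complexity of strongly convex stochastic optimization. These models allow a direct comparison of values at distant points, which ours does not.

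Recovering a function on a connected set from its gradient is a classical problem. Whitney [9] constructed functions that are not constant on an arc of critical points, and our three-dimensional arc is a version of his example. In the plane, critical values have measure zero for each of the following classes:

- $C^{1,1}$ functions, by Bates [10];
- differences of convex functions, by Landis and by Pavlica and Zajíček [11];
- functions whose Hessian is a measure, by Bourgain, Korobkov and Kristensen [12].

These theorems give no rate for near-critical values. The closest quantitative result is due to Yomdin [13]. For a $C^2$ function in the plane, it covers the values at points with gradient at most $\delta$ by $O(\delta^{-2})$ intervals of length $\delta^2$. The total length does not tend to zero. We improve it by the optimal factor $\log^2(1/\delta)$. We know of no earlier statement of this rate, or of the regret bounds below.

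## 1.3 Contributions and Outline

- Chapter 2: We define the problem and state the planar rate, the criterion for sublinear regret and the resulting convergence bound.
- Chapter 3: We give an algorithm for every compact set. We prove the quantitative Morse–Sard theorem and deduce regret $O(T/\log^2T)$ on connected planar sets.
- Chapter 4: We construct the matching planar examples and the three-dimensional arc, and we prove the criterion.
- Chapter 5: We summarize and list the remaining questions.

# Chapter 2. Online Optimization on Non-convex Sets

## 2.1 The Problem

Norms are Euclidean and $\mathcal B$ is the closed unit ball of $\mathbb R^n$. Let $\mathcal F$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ whose subgradients at points of $\mathcal B$ all have norm at most 1. Write $\operatorname{osc}_S u=\sup_Su-\inf_Su$. An *arc* is a homeomorphic image of $[0,1]$.

**Assumption 1.**

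(a) *The set $\mathcal X\subseteq\mathcal B$ is nonempty and compact.*

(b) *The losses $f_1,\dots,f_T\in\mathcal F$, and Borel maps $y_t$ with $y_t(x)\in\partial f_t(x)$, are fixed before play.*

(c) *The algorithm knows $\mathcal X$ and $T$ and may randomize. In round $t$ it chooses $x_t\in\mathcal X$ and observes only $y_t(x_t)$.*

**Definition 1** (Minimax Regret). *The regret of an algorithm $\mathcal A$ is*
$$R_T(\mathcal A)=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
*The minimax regret $R_T^*(\mathcal X)$ is the infimum over $\mathcal A$ of the supremum over the choices in (b).*

The next quantity measures what subgradients leave undetermined.

**Definition 2** (Ambiguity). *Let $\delta\ge0$. Two functions $f,h\in\mathcal F$ are $\delta$-close if every point of $\mathcal X$ is within $\delta^2/2$ of some $x\in\mathcal X$ with $\operatorname{dist}(\partial f(x),\partial h(x))\le\delta$. Set*
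$$\omega_{\mathcal X}(\delta)=\sup\{\operatorname{osc}_{\mathcal X}(f-h): f,h\text{ are }\delta\text{-close}\}.$$

Thus $\omega_{\mathcal X}(0)=0$ means that two losses sharing a subgradient at every point of $\mathcal X$ differ there by a constant.

## 2.2 Regret Bounds

**Theorem 1.** *Let $n=2$. There are absolute constants $c,C>0$ such that the following hold for all $T\ge16$.*

(a) *Every connected $\mathcal X$ satisfies $R_T^*(\mathcal X)\le CT/\log^2T$.*

(b) *Some simple polygonal path $\mathcal X$, depending on $T$, satisfies $R_T^*(\mathcal X)\ge cT/\log^2T$.*

(c) *One arc $\mathcal X$, independent of $T$, satisfies*
$$R_T^*(\mathcal X)\ge \frac{cT}{(\log T)^2(\log\log T)^4}.$$

*Parts (b) and (c) hold even for independent, identically distributed, $\frac14$-strongly convex losses.*

**Theorem 2.** *In any dimension, if $\omega_{\mathcal X}(0)=0$ then $R_T^*(\mathcal X)=o(T)$. Otherwise $R_T^*(\mathcal X)\ge c_{\mathcal X}T$ for some $c_{\mathcal X}>0$, even when one $\frac14$-strongly convex loss is repeated in every round. In particular:*

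(a) *A planar set admits sublinear regret if and only if it is connected.*

(b) *Some arc in $\mathbb R^3$ has linear minimax regret.*

The oracle of [1] also returns $f_t(x_t)$, but no bound on this value is assumed. Our bounds on $R_T^*$ hold for that oracle as well, because additive constants can hide the values (Section 4.3). Values that are both observed and uniformly bounded give the easier problem mentioned in Section 1.2.

### 2.2.1 Convergence Bound

Suppose the losses are independent and identically distributed with finite mean $F$. The goal is now to output $\hat x\in\mathcal X$ with $\mathbb EF(\hat x)-\min_{\mathcal X}F\le\varepsilon$, using subgradient queries in $\mathcal X$.

**Corollary 1.** *In the worst case over connected planar sets, the number of queries required is $\exp(\Theta(\varepsilon^{-1/2}))$ as $\varepsilon\to0$.*

Theorem 1(a) is proved in Chapter 3, and the other statements in Chapter 4.

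# Chapter 3. Upper Bounds

We first bound the regret by the ambiguity, and then bound the ambiguity of connected planar sets.

## 3.1 An Algorithm for Compact Sets

The algorithm estimates average subgradients over a block of rounds, fits a convex function to them, and passes the fitted values to exponential weights. Random exploration within blocks is a standard device; see Awerbuch and Kleinberg [14].

**Algorithm 1** Exponential Weights with Convex Fitting

**Require:** $\delta=T^{-1/(8n+8)}$, $B=\lceil\sqrt T\rceil$, a maximal $(\delta^2/2)$-separated set $\mathcal N\subseteq\mathcal X$, $N=|\mathcal N|$, and $p$ uniform on $\mathcal N$.

For each block of $B$ rounds:

1. In each round independently, with probability $\delta$ *explore* by playing a uniform point of $\mathcal N$. Otherwise play a point drawn from $p$.
2. For $x\in\mathcal N$, let $\hat y(x)$ be $N/(\delta B)$ times the sum of the subgradients seen while exploring $x$ in this block.
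3. Find numbers $a(x)$ and vectors $s(x)$ such that, for all $x,z\in\mathcal N$,
$$\|s(x)\|\le1,\qquad \|s(x)-\hat y(x)\|\le\delta/2,\qquad a(z)\ge a(x)+s(x)^\top(z-x).$$
If this convex system is infeasible, set $a=0$.
4. Multiply each $p(x)$ by $e^{-\delta a(x)}$ and normalize.

### 3.1.1 Analysis

**Theorem 3.** *Algorithm $\mathcal A_1$ satisfies*
$$R_T(\mathcal A_1)\le T\omega_{\mathcal X}(\delta)+C_nT\delta,$$
*where $C_n$ depends only on $n$.*

**Proof** (Theorem 3). Comparing volumes gives $N\le(5/\delta^2)^n$. Fix a complete block, and let $\bar f$ and $\bar y$ be the averages of $f_t$ and $y_t$ over it. Then $\bar f\in\mathcal F$ and $\bar y(x)\in\partial\bar f(x)$.

The estimate $\hat y(x)$ has mean $\bar y(x)$. By independence, $\mathbb E\|\hat y(x)-\bar y(x)\|^2\le N/(\delta B)$. Since $B\ge\delta^{-4n-4}$, the probability that some estimate has error above $\delta/2$ is at most
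$$\frac{4N^2}{\delta^3B}\le4\cdot25^n\delta.$$

If no such error occurs, $(\bar f,\bar y)$ is feasible in step 3. For the solution chosen, define
$$h(z)=\max_{x\in\mathcal N}\,[a(x)+s(x)^\top(z-x)].$$
Then $h\in\mathcal F$, and $h(x)=a(x)$ and $s(x)\in\partial h(x)$ on $\mathcal N$. Hence $h$ and $\bar f$ are $\delta$-close.

In all cases $\operatorname{osc}_{\mathcal N}a\le2$ and $\operatorname{osc}_{\mathcal N}\bar f\le2$. It follows that
$$\mathbb E\operatorname{osc}_{\mathcal N}(\bar f-a)\le\omega_{\mathcal X}(\delta)+16\cdot25^n\delta.\tag{3.1}$$

Let $x^\circ\in\mathcal N$ be within $\delta^2/2$ of the best fixed point. The expected regret against $x^\circ$ in this block is at most
$$B\,\mathbb E\Big[\sum_xp(x)a(x)-a(x^\circ)+\operatorname{osc}_{\mathcal N}(\bar f-a)+2\delta\Big],$$
where $2\delta$ accounts for exploration. Sum over the complete blocks and apply (3.1) and Fact A.3. The incomplete block costs at most $2B$, so
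$$R_T(\mathcal A_1)\le T\omega_{\mathcal X}(\delta)+(16\cdot25^n+3)T\delta+\frac{B\log N}{\delta}+2B.$$
The last two terms are $O_n(T\delta)$, because $B\le2T\delta^{4n+4}$. □

## 3.2 Near-Critical Values in the Plane

For $v:\mathbb R^2\to\mathbb R$ with 1-Lipschitz gradient and $0<\delta\le1$, consider the compact set
$$V(v,\delta)=\{v(z)+r:\ z\in[0,1]^2,\ \|\nabla v(z)\|\le\delta,\ |r|\le\delta^2\}.$$
Let $\Phi(\delta)$ be the supremum of its Lebesgue measure over all such $v$.

### 3.2.1 Analysis

The main estimate is the following. To separate the values at two flat regions, a function must spend area on a slope between them. Slopes at different scales occupy essentially disjoint areas, so at some scale few values are separated.

**Theorem 4.** *There is an absolute constant $C$ such that $\Phi(\delta)\le C/\log^2(1/\delta)$ for $0<\delta<1$.*

The Moreau envelope transfers this estimate to non-smooth convex losses.

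**Lemma 1.** *If $\mathcal X\subset\mathbb R^2$ is connected, then $\omega_{\mathcal X}(\delta)\le32\,\Phi(\delta)$ for $0<\delta\le1$.*

We prove these two statements and then Theorem 1(a).

**Proof** (Theorem 4). The function $\Phi$ is nondecreasing. Taylor's inequality shows that $V(v,1)$ has diameter at most $\sqrt2+3$, so $\Phi\le5$. We show that, for every power of two $J\ge1024$,
$$\Phi(2^{-2J})\le\frac{40\cdot2^{20}}{J^2}+\frac18\Phi(2^{-J}).\tag{3.2}$$
The numbers $b_J=J^2\Phi(2^{-J})$ then satisfy $b_{2J}\le160\cdot2^{20}+b_J/2$. They are therefore bounded, and monotonicity of $\Phi$ gives the theorem.

Fix $v$, and put $\delta=2^{-2J}$ and $k=J/1024$.

*Choice of scale.* For integers $J/2<j\le J$, let $\tau_j=6\cdot2^{-j}$ and
$$\psi_j(z)=\frac{\|\nabla v(z)\|}{\tau_j}\,\mathbf 1\{\|\nabla v(z)\|\le\tau_j\}.$$
Summing a geometric series gives $\sum_j\psi_j\le2$ at every point. Hence some $j$ satisfies
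$$\int_{[0,1]^2}\psi_j\le4/J.\tag{3.3}$$
Fix this $j$, and write $\psi=\psi_j$, $\sigma=2^{-j}$ and $\tau=6\sigma$.

Tile $[0,1]^2$ by closed *cells* of side $\sigma$. Group them into squares of side $k\sigma$, which is possible because $k$ is a power of two and $k\sigma\le1$. Call a cell *critical* if it contains a point with $\|\nabla v\|\le\delta$. Since $\delta\le\sigma$, on a critical cell we have
$$\|\nabla v\|\le3\sigma=\tau/2,\qquad \operatorname{osc}v\le5\sigma^2.\tag{3.4}$$

*The cost of separating two cells.* Call two critical cells *separated* if $|v(z)-v(z')|\ge9\sigma^2$ for every $z$ in one and every $z'$ in the other. For such points, the integral with respect to length satisfies
$$\int_{[z,z']}\psi\ge\frac{3\sigma}{2}.\tag{3.5}$$
Indeed, if $\|\nabla v\|\le\tau$ on the whole segment, the integral is at least $|v(z)-v(z')|/\tau\ge3\sigma/2$. Otherwise, move from $z$ to the first point where $\|\nabla v\|=\tau$. By (3.4), this point is at distance at least $\tau/2$ from $z$. On the preceding stretch of length $\tau/2$ we have $\psi\ge1/2$, which again gives (3.5).

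*Few cells are separated.* Let $Q$ be one of the squares of side $k\sigma$ that contains a critical cell. Among its critical cells, choose a cell $S_Q$ separated from the fewest other critical cells of $Q$. Let $m_Q$ be this number, and call those $m_Q$ cells *exceptional*. There are at least $m_Q$ critical cells in $Q$, each separated from at least $m_Q$ others. So $Q$ contains at least $m_Q^2$ ordered separated pairs.

Draw $z,z'$ independently and uniformly from $Q$. For each $t\in[0,1]$, the point $(1-t)z+tz'$ lies in $Q$ and has density at most $4/|Q|$. To see this, condition on the endpoint with the smaller coefficient. Writing $\bar\psi_Q$ for the average of $\psi$ over $Q$, we obtain
$$\frac{m_Q^2}{k^4}\cdot\frac{3\sigma}{2}\le\mathbb E\int_{[z,z']}\psi\le4\sqrt2\,k\sigma\,\bar\psi_Q\le6k\sigma\,\bar\psi_Q.$$
Thus $m_Q/k^2\le2(k\bar\psi_Q)^{1/2}$. By Cauchy–Schwarz and (3.3), the exceptional cells have total area
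$$\sum_Q|Q|\frac{m_Q}{k^2}\le2\Big(k\int_{[0,1]^2}\psi\Big)^{1/2}\le4\sqrt{k/J}=\frac18.\tag{3.6}$$

*Covering the values.* Consider a critical cell of $Q$ that is not exceptional. By (3.4), all its values lie within $(5+9+5)\sigma^2$ of the value at the center of $S_Q$. The contributions of all such cells to $V(v,\delta)$ therefore fit in one interval of length $40\sigma^2$. Summing over at most $(k\sigma)^{-2}$ squares gives measure at most $40/k^2$.

On an exceptional cell $z_0+\sigma[0,1]^2$, the rescaled function $z\mapsto v(z_0+\sigma z)/\sigma^2$ has a 1-Lipschitz gradient. This cell contributes measure at most
$$\sigma^2\Phi(\delta/\sigma)\le\sigma^2\Phi(2^{-J}).$$
Together with (3.6), this proves (3.2). □

**Proof** (Lemma 1). Let $f,h$ be $\delta$-close and put $u=f-h$. Let $\mathcal E_f,\mathcal E_h$ be their Moreau envelopes, as in Fact A.1. The function $v=(\mathcal E_f-\mathcal E_h)/2$ has a 1-Lipschitz gradient.

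Suppose that $x\in\mathcal X$, $y\in\partial f(x)$, $y'\in\partial h(x)$ and $\|y-y'\|\le\delta$. Put $z=x+y\in[-2,2]^2$. Since $\nabla\mathcal E_f(z)=y$ and $\nabla\mathcal E_h(x+y')=y'$, we have $\|\nabla v(z)\|\le\delta$. Expanding $\mathcal E_h$ at $x+y'$ gives
$$\mathcal E_h(z)=h(x)+\tfrac12\|y'\|^2+y'^\top(y-y')+r,\qquad0\le r\le\tfrac12\|y-y'\|^2.$$
Since $\mathcal E_f(z)=f(x)+\frac12\|y\|^2$, it follows that
$$2v(z)-u(x)=\tfrac12\|y-y'\|^2-r\in[0,\delta^2/2].$$

Every $x'\in\mathcal X$ is within $\delta^2/2$ of such an $x$, and $u$ is 2-Lipschitz on $\mathcal B$. Therefore $|u(x')/2-v(z)|\le\delta^2$. Dividing $[-2,2]^2$ into 16 unit squares shows that $u(\mathcal X)$ has measure at most $32\Phi(\delta)$. As $\mathcal X$ is connected, $u(\mathcal X)$ is an interval, and its measure equals $\operatorname{osc}_{\mathcal X}u$. □

**Proof** (Theorem 1(a)). Combine Theorem 3, Lemma 1 and Theorem 4, with $\delta=T^{-1/24}$. □

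# Chapter 4. Lower Bounds

We construct two losses that have almost the same subgradients along a curve but prefer opposite ends of it.

## 4.1 The Curves

We open gaps in a Hilbert curve and bridge them. The function that we define on the curve follows Whitney [9], and the use of summable gaps follows Osgood [15].

Let $n\in\{2,3\}$. A *marked cube* has an entry corner and an exit corner on a common edge. Start with $[0,1]^n$, with entry $0$ and exit $(1,0,\dots,0)$.

To *refine* this cube with gap $\theta\in(0,1/3]$, put $\lambda=(1-\theta)/2$ and keep the $2^n$ corner subcubes of side $\lambda$. For $\alpha,\beta\in\{0,1\}^n$, corner $\beta$ of the subcube in position $\alpha$ is the point $(1-\lambda)\alpha+\lambda\beta$. Order and mark the subcubes as follows.

| $n=2$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| position | 00 | 01 | 11 | 10 |
| entry | 00 | 00 | 00 | 11 |
| exit | 01 | 10 | 10 | 10 |

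| $n=3$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| position | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |
| entry | 000 | 000 | 000 | 011 | 011 | 110 | 110 | 101 |
| exit | 001 | 010 | 010 | 111 | 111 | 100 | 100 | 100 |

Join each exit to the next entry by a segment, called a *bridge*. The subcubes and bridges form a chain of *pieces* from the original entry to the original exit. The chain has two properties.

- **(P1)** Each bridge is perpendicular to the two faces that it joins. Its projection onto either adjacent subcube is therefore its endpoint in that subcube.
- **(P2)** Nonconsecutive pieces are at distance at least $\theta$. Indeed, they are disjoint faces of the product grid with coordinates $0,\lambda,1-\lambda,1$, and $\lambda\ge\theta$.

Other marked cubes are refined by applying a similarity. Refine all cubes repeatedly, with gaps $\theta_1,\theta_2,\dots$, keeping the bridges. After $J$ steps we have a chain $K_J$ containing $2^{nJ}$ cubes of side
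$$\ell_J=2^{-J}\prod_{j=1}^J(1-\theta_j).$$

Let $E_J$ consist of the bridges of $K_J$ and the two ends of the chain. For $e\in E_J$, let $W(e)$ be the fraction of cubes that precede its bridge, with $W=0$ at the first end and $W=1$ at the last. Further refinement does not change $W(e)$.

Replacing each cube of $K_J$ by its marked edge gives a simple polygonal path $P_J$. Parametrize these paths by recursively giving equal time to the pieces of each refinement. Since $\ell_J\to0$, they converge uniformly to a parametrization of $K_\infty=\bigcap_JK_J$. It is injective because pieces meet only at consecutive endpoints. Thus $K_\infty$ is an arc, and $\bigcup_JE_J$ is dense in it.

## 4.2 Analysis

The first lemma shows that $W$ varies at most quadratically with distance.

**Lemma 2.** *For $J\ge1$ and $e,e'\in E_J$,*
$$|W(e)-W(e')|\le M_J\|e-e'\|^2,\qquad M_J=\max_{0\le j<J}\frac{2^{-nj}}{(\theta_{j+1}\ell_j)^2}.$$

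The second turns such a function into a pair of convex losses.

**Lemma 3.** *Let $E\subseteq\mathcal B$ be nonempty and compact. Suppose that $|w(e)-w(e')|\le\frac18\|e-e'\|^2$ on $E$. Define*
$$h_\pm(x)=\max_{e\in E}\big[e^\top x-\tfrac12\|e\|^2\pm w(e)\big],\qquad d(x)=\operatorname{dist}(x,E).$$
*Then $h_\pm\in\mathcal F$, and:*

(a) *Every subgradient of $h_\pm$ at $x$ is within $2d(x)$ of $x$.*

(b) *On $E$ we have $h_\pm(x)=\frac12\|x\|^2\pm w(x)$.*

(c) *Everywhere, $h_+(x)+h_-(x)\ge\|x\|^2-d(x)^2$.*

The third is the usual two-point testing argument.

**Lemma 4.** *Let $F_\pm$ be convex functions on $\mathbb R^n$ with Borel subgradient maps $y_\pm$, and put*
$$\gamma=\min_{\mathcal X}(F_++F_-)-\min_{\mathcal X}F_+-\min_{\mathcal X}F_-.$$
*Let $\xi_1,\dots,\xi_T$ be independent copies of a bounded random vector $\xi$ with mean zero. Suppose that, for each $x\in\mathcal X$, the laws of $y_\pm(x)+\xi$ are within total variation distance $1/(2T)$.*

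*Then every algorithm has expected regret at least $\gamma T/4$ on the losses $f_t(x)=F_\pm(x)+\xi_t^\top x$, for one choice of sign. Likewise, any output in $\mathcal X$ has expected optimization error at least $\gamma/4$ for one choice of sign.*

We prove the lemmas first and then the remaining results of Chapter 2.

**Proof** (Lemma 2). We prove the inequality for points in a common cube of level $j$, by downward induction on $j$.

A cube of level $J$ meets $E_J$ only in its entry and exit. These points are at distance $\ell_J\ge\theta_J\ell_{J-1}$, and their values differ by $2^{-nJ}$. This proves the base case.

For $j<J$, consider the pieces in the refinement of the common cube.

- If both points lie in one subcube, use the induction hypothesis.
- If both lie on one bridge, their values agree.
- If they lie in consecutive pieces, move the bridge point to the shared endpoint. This preserves its value and, by (P1), does not increase the distance. The first case then applies.
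- Otherwise, their distance is at least $\theta_{j+1}\ell_j$ by (P2), and their values differ by at most $2^{-nj}$. □

**Proof** (Lemma 3). The functions are maxima of affine functions with slopes in $\mathcal B$, so they belong to $\mathcal F$. Also
$$h_\pm(x)=\tfrac12\|x\|^2+\max_{e\in E}\big[\pm w(e)-\tfrac12\|x-e\|^2\big].$$
Let $e_0$ be a nearest point of $E$ to $x$, and let $e$ be a maximizer. Then
$$\tfrac12\|x-e\|^2\le\tfrac12d(x)^2+\tfrac18\|e-e_0\|^2\le\tfrac34d(x)^2+\tfrac14\|x-e\|^2.$$
Hence $\|x-e\|\le\sqrt3\,d(x)$. This gives (b) directly and (a) by Fact A.2. Substituting $e_0$ in both maxima gives (c). □

**Proof** (Lemma 4). Run the algorithm for both signs with the same internal randomness. Couple the observations maximally while the histories agree. With probability at least $1/2$, they agree throughout.

The excess losses $F_\pm(x_t)-\min_{\mathcal X}F_\pm$ are always nonnegative. When the runs agree, the two excesses sum to at least $\gamma$ in every round and at the output. So one sign has expected total excess at least $\gamma T/4$, and one has expected output error at least $\gamma/4$.

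Finally, $\xi_t$ has mean zero and is independent of $x_t$. Comparing with a fixed minimizer of $F_\pm$ shows that expected regret is at least expected total excess. □

**Proof** (Theorem 1(b) and (c)). Put $J=\lceil\log_2(3T)\rceil$. Choose gaps whose sum is at most $1/3$, and let $\theta=\min_{j\le J}\theta_j$. Then $\ell_j\ge\frac23\,2^{-j}$, so $M_J\le9/(4\theta^2)$.

*The set.* Let $\Gamma$ be $P_J$ or $K_\infty$. In either case $E_J\subseteq\Gamma\subseteq K_J$. Attach the two tails $\{0,1\}\times[-1,0]$ to both $E_J$ and $\Gamma$. Set $W=0$ on the left tail and $W=1$ on the right. The inequality of Lemma 2 persists, because each tail projects onto its endpoint in the unit square, the tails are at distance 1, and $M_J\ge1$.

Apply the map $x\mapsto(x-(\frac12,-1))/3$. We obtain sets $E\subseteq\mathcal X\subseteq\mathcal B$, to which we transport $W$. The ends of $\mathcal X$ are $x^{\rm L}=(-\frac16,0)$ and $x^{\rm R}=(\frac16,0)$. Every point of $\mathcal X$ is within distance
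$$\rho=\frac{\sqrt2}{3}\,2^{-J}\le\frac1{6T}$$
of $E$.

*The losses.* Put $\varepsilon=\theta^2/162$ and $w=\varepsilon W$. Lemma 3 applies because $9\varepsilon M_J\le1/8$. Define
$$F_\pm(x)=\tfrac14\big(h_\pm(x)+\tfrac12\|x\|^2\big),$$
with the subgradients of least norm. Let $\xi$ be uniform on $[-\frac14,\frac14]^2$. Each loss $F_\pm(x)+\xi^\top x$ is $\frac14$-strongly convex and belongs to $\mathcal F$.

By Lemma 3(a), the subgradients of $F_+$ and $F_-$ differ by at most $\rho$ on $\mathcal X$. After adding $\xi$, their laws are within total variation distance $2\sqrt2\,\rho\le1/(2T)$.

*The gap.* On the tails, $d(x)=0$ and $\|x\|\ge1/6$. Elsewhere in $\mathcal X$, $d(x)\le1/6$ and $\|x\|\ge1/3$. Lemma 3(c) therefore gives $F_++F_-\ge1/72$ on $\mathcal X$. By Lemma 3(b),
$$F_+(x^{\rm L})+F_-(x^{\rm R})=\frac1{72}-\frac\varepsilon4.$$
Thus $\gamma\ge\varepsilon/4$. By Lemma 4 and averaging over the noise,
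$$R_T^*(\mathcal X)\ge\frac{\theta^2T}{2592}.$$

For (b), take $\Gamma=P_J$ and $\theta_1=\dots=\theta_J=1/(3J)$. For (c), take $\Gamma=K_\infty$ and $\theta_j=c_0/(j\log^2(j+1))$, with $c_0$ chosen so that the gaps sum to $1/3$. In (c), the set does not depend on $T$, and $\theta=\theta_J$. □

Theorem 1(b), together with Theorem 3 and Lemma 1, also shows that Theorem 4 is sharp up to a constant factor as $\delta\to0$.

**Proof** (Corollary 1). Run Algorithm 1 and output the point played in a uniformly random round. The expected error is at most $C/\log^2T$. Conversely, Lemma 4 applied to the preceding construction gives error at least $c/\log^2T$ after $T$ queries. □

**Proof** (Theorem 2).

*Suppose that $\omega_{\mathcal X}(0)=0$.* By Theorem 3, it suffices to show that $\omega_{\mathcal X}(\delta)\to0$ as $\delta\to0$. If this fails, there are $\delta_k$-close pairs $f_k,h_k$, with $\delta_k\to0$ and $\operatorname{osc}_{\mathcal X}(f_k-h_k)$ bounded away from zero.

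Replace each function by the supremum of its supporting affine functions at points of $\mathcal B$. This makes it globally 1-Lipschitz while keeping its values and all its subgradients on $\mathcal B$. Subtract its value at the origin. By Arzelà–Ascoli, a subsequence of the pairs converges locally uniformly to some $f,h\in\mathcal F$.

For each $x\in\mathcal X$, there are $x_k\to x$, $y_k\in\partial f_k(x_k)$ and $y_k'\in\partial h_k(x_k)$ with $\|y_k-y_k'\|\to0$. Any cluster point of $y_k$ lies in $\partial f(x)\cap\partial h(x)$. So $f,h$ are 0-close, yet $f-h$ is not constant on $\mathcal X$. This is a contradiction.

*Suppose that $\omega_{\mathcal X}(0)>0$.* Choose 0-close $f,h$ whose difference is not constant on $\mathcal X$. Let $y(x)$ be the element of least norm in $\partial f(x)\cap\partial h(x)$, which is a Borel map. For $\|z\|\le2$, define
$$D(z)=\min_{x\in\mathcal X}\big[f(x)+\tfrac12\|x-z\|^2\big]-\min_{x\in\mathcal X}\big[h(x)+\tfrac12\|x-z\|^2\big].$$

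We claim that for some $z$ these two problems have no common minimizer. Suppose instead that they always share a minimizer $x_z$. Use $x_z$ as a candidate in the first problem at $z'$, and $x_{z'}$ as a candidate in the second problem at $z$. This gives
$$D(z')-D(z)\le(x_{z'}-x_z)^\top(z'-z).$$
Apply this inequality to $k$ equal parts of $[z,z']$ and sum. The right side telescopes to $(x_{z'}-x_z)^\top(z'-z)/k$. Letting $k\to\infty$ and exchanging $z,z'$ shows that $D$ is constant. But for $x\in\mathcal X$ and $z=x+y(x)$, the point $x$ minimizes both problems, so $D(z)=f(x)-h(x)$. This contradiction proves the claim.

For such a $z$, put
$$F_+(x)=\tfrac14\big(f(x)+\tfrac12\|x-z\|^2\big),\qquad F_-(x)=\tfrac14\big(h(x)+\tfrac12\|x-z\|^2\big).$$
Both functions belong to $\mathcal F$, are $\frac14$-strongly convex, and have the subgradient $(y(x)+x-z)/4$ on $\mathcal X$. They have no common minimizer, so $\gamma>0$ by compactness. Lemma 4 with $\xi=0$ gives linear regret.

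*Part (a).* Connected planar sets are covered by Theorem 1(a). A disconnected compact set, in any dimension, splits into two nonempty compact sets at distance $r>0$. Let $w$ be $0$ on one and $r^2/8$ on the other. Lemma 3 with $E=\mathcal X$ gives 0-close functions whose difference on $\mathcal X$ is $2w$. Hence $\omega_{\mathcal X}(0)>0$.

*Part (b).* Take $n=3$ and $\theta_j=1/5$ for all $j$. Then $\ell_j^2=(4/25)^j\ge8^{-j}$, so $M_J\le25$ for every $J$. By continuity, $W$ extends to the arc $K_\infty$ with the same inequality. Apply Lemma 3 with $E=\mathcal X=\frac12K_\infty$ and $w(x)=W(2x)/800$. Since $w$ is not constant, $\omega_{\mathcal X}(0)>0$. □

## 4.3 Observing Function Values

Suppose that $f_t(x_t)$ is also revealed. In Lemma 4, add to each loss an independent constant that is uniform on $[0,A]$. This changes neither regret nor membership in $\mathcal F$.

When the two runs agree on the point played and the subgradient observed, their values before adding the constant differ by a bounded amount. The observed values can therefore be coupled to agree except with probability $O(1/A)$. Letting $A\to\infty$ gives the same lower bounds on the minimax regret.

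# Chapter 5. Conclusions

Convexity of the decision set cannot be relaxed to connectedness in the logarithmic bounds of [1], whatever algorithm is used. The best guarantee valid for all connected planar sets has order $T/\log^2T$, and strong convexity does not improve that order. In three dimensions, connectedness does not guarantee sublinear regret.

The assignment set of [1] is finite, so it has linear minimax regret as soon as it has two points. Any guarantee for the routing heuristic must therefore use more about the routing losses than convexity and bounded subgradients.

## 5.1 Further Work

For a single fixed planar set, a factor $(\log\log T)^4$ remains between our bounds. Our planar lower bound also uses random linear perturbations. It does not determine the query complexity of minimizing one fixed function from exact subgradients.

# Appendix A. Mathematical Background

**Fact A.1** (Moreau Envelope [16]). *For convex $f:\mathbb R^n\to\mathbb R$, the function*
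$$\mathcal E_f(z)=\min_x\big[f(x)+\tfrac12\|x-z\|^2\big]$$
*is convex and has a 1-Lipschitz gradient. If $y\in\partial f(x)$, then $\mathcal E_f(x+y)=f(x)+\frac12\|y\|^2$ and $\nabla\mathcal E_f(x+y)=y$.*

**Fact A.2** (Pointwise Maximum [17]). *If $E\subset\mathbb R^n$ is nonempty and compact and $b:E\to\mathbb R$ is continuous, then the subdifferential of $x\mapsto\max_{e\in E}[e^\top x+b(e)]$ at $x$ is the convex hull of the maximizers.*

**Fact A.3** (Exponential Weights [18, Theorem 2.2], rescaled). *Let $a_1,\dots,a_m\in\mathbb R^N$ each have oscillation at most 2, and let $\eta>0$. If $p_k(i)\propto\exp(-\eta\sum_{l<k}a_l(i))$, then*
$$\sum_{k=1}^mp_k^\top a_k-\min_i\sum_{k=1}^ma_k(i)\le\frac{\log N}{\eta}+\frac{m\eta}{2}.$$
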